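# ON THE STABILITY OF KRIGING PREDICTORS UNDER ERRORS IN THE VARIOGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical bounds for the effect of a wrong variogram on kriging involve a condition number and deteriorate as sites are added. We remove the number and arrangement of the sites from such bounds, for isotropic variograms that are valid in every dimension. Suppose that two such variograms agree within a relative error δ at the distances occurring in the kriging system, and that the log–log slope of one of them stays away from 0 and 2. Then the relative error in the variance of every contrast, and the loss of efficiency of kriging, tend to zero with δ, uniformly over all finite configurations of diameter at most one. The slope condition is necessary for the statement about contrasts. We give rates and examine their sharpness for power variograms. As an application, we consider Gaussian fields satisfying the slope condition, observed on any configuration whose points are not exponentially close, with each site predicted from its neighbours. Kriging with any such variogram drawn closely through a declustered empirical variogram, plus a small nugget, is asymptotically efficient on average outside a vanishing fraction of the sites.

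*Mathematics Subject Classification.* Primary 62M20, Secondary 60G60, 86A32.

*Key words and phrases.* Bernstein function, empirical variogram, kriging, robustness, screening effect.

## 1. INTRODUCTION

A kriging predictor is computed from the values of a variogram at the distances, or lags, between finitely many points. The variogram used is a curve fitted to data, and its user can at best hope that it is close to the true one, in relative terms, at those lags. We ask whether this is enough to make the predictor nearly optimal.

Diamond & Armstrong (1984) studied relative errors in the variogram by perturbing the kriging equations. Their bounds contain the condition number of the kriging matrix, which grows when sites are added or move together. A second line of work, begun by Stein (1988), obtains asymptotic efficiency from equivalence of Gaussian measures or from comparison of spectral densities (Stein 1999). Kirchner & Bolin (2022) give necessary and sufficient conditions of this kind in terms of covariance operators. Such hypotheses cannot be read from a plot of the variogram, and similar plots can hide very different prediction problems (Stein & Handcock 1989). Wang, Tuo & Wu (2020) bound the order of the error under misspecification, which does not give an efficiency close to one.

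Putter & Young (2001) approached estimated covariances through contiguity, in response to a gap pointed out by Yakowitz & Szidarovszky (1985). They singled out the growth of the Diamond–Armstrong bounds as a defect. They also doubted whether a model derived from the empirical variogram can be trusted, since that estimator is inconsistent in a bounded region (Lahiri 1996). There is now a general theory of parametric likelihood estimation in bounded regions (Castruccio 2026), and there are methods for fitting the nonparametric class used below (Choi, Li & Wang 2013, Siriwardana et al. 2026). We know of no bound that passes from the accuracy of a fitted variogram to the efficiency of kriging uniformly over all configurations.

We prove such a bound. Both variograms are assumed isotropic and valid in every dimension, and one of them has log–log slope between $a>0$ and $b<2$ at lags up to 1. The sites form any finite subset of $\mathbb R^d$ of diameter at most 1. If the relative error is at most $\delta$ at the lags of the kriging system, the relative excess prediction error is at most
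$$(\log 1/\delta)^{-(2-b)/2+o(1)}.$$
The exponent is attained by the variogram $t^b$ when $b+d>3$. If the same accuracy holds within a factor 8 of each lag, the bound improves to $C\delta^2(\log 1/\delta)^{2b+d+1}$. Neither result requires a Gaussian field.

Section 2 derives these bounds from a comparison of the variances of all contrasts. Section 3 shows that the slope condition is necessary for that comparison. Section 4 treats a variogram fitted to the same Gaussian data that are used for prediction. The fit may be made by eye, and the configuration is restricted only by a very weak separation condition. The conclusion there concerns moving neighbourhoods and is an average over sites. Section 5 contains examples, and Section 6 treats the estimated kriging variance.

The exponential model, the power models, and the Matérn models of smoothness below one all satisfy the slope condition. Differentiable models and models with a nugget do not, and the spherical model is not valid in every dimension. That the variogram is informative for rough fields and a poor guide for differentiable ones is an idea found in Matheron (1989) and Stein (1999). Theorem 3.1 gives it an exact form.

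## 2. STABILITY OF THE KRIGING PREDICTOR

Let $Z$ be a random field on $\mathbb R^d$ whose increments have mean zero and satisfy $E(Z(x)-Z(y))^2=2\gamma(|x-y|)$. We call $\gamma$ the variogram. Let $\mathcal B$ be the class of nonzero functions
$$\gamma(t)=\tau 1_{\{t>0\}}+\beta t^2+\int_{(0,\infty)}(1-e^{-ut^2})\,\Pi(du),$$
where $\tau,\beta\ge0$ and $\Pi$ is a positive measure integrating $\min(1,u)$. These are the continuous isotropic variograms valid in every dimension (Schoenberg 1938), with an optional nugget $\tau$.

For $\gamma\in\mathcal B$, the function $\gamma(t)$ is nondecreasing and $\gamma(t)/t^2$ is nonincreasing. Moreover $\gamma(t\sqrt z)$ is analytic for $\operatorname{Re}z>0$. The inequality $|1-e^{-vz}|\le\min(2,v|z|)$ and Cauchy's estimates give
$$|\gamma(t\sqrt z)|\le C\gamma(t)(1+|z|),\qquad |\gamma^{(k)}(t)|\le C_k\gamma(t)t^{-k}.\tag{2.1}$$

**Definition 2.1.** For $0<a\le b<2$, let $\mathcal B(a,b)$ consist of those $\gamma\in\mathcal B$ for which $a\le t\gamma'(t)/\gamma(t)\le b$ on $(0,1]$.

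Such a variogram has $\tau=0$, and
$$(t'/t)^a\le\gamma(t')/\gamma(t)\le(t'/t)^b,\qquad 0<t\le t'\le1.\tag{2.2}$$

For finitely supported real measures $\lambda,\mu$ and a kernel $F$, write $F(\lambda,\mu)=\sum\lambda_x\mu_yF(x,y)$. A *contrast* is such a measure with total mass zero. For contrasts put $Z(\lambda)=\sum\lambda_xZ(x)$ and
$$Q(\lambda,\mu)=-\sum_{x,y}\lambda_x\mu_y\gamma(|x-y|),\qquad Q(\lambda)=Q(\lambda,\lambda)=\operatorname{var}Z(\lambda).$$
A second variogram $\hat\gamma$, nonrandom in this section, defines $\hat Q$ in the same way.

Let $X$ be a finite set consisting of the data sites and the target $x_0$. Its *lags* are the distances between its distinct points. The error of an unbiased linear predictor is a contrast on $X$ with mass $-1$ at $x_0$. Let $e$ and $\hat e$ minimise $Q$ and $\hat Q$ among these contrasts, and put $V=Q(e)$ and $\hat V=\hat Q(\hat e)$. The *loss* from using $\hat\gamma$ is $Q(\hat e)/V-1$. We shall prove inequalities of the form
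$$|\hat Q(\lambda)-Q(\lambda)|\le\varepsilon Q(\lambda)\quad\text{for every contrast $\lambda$ on }X.\tag{2.3}$$
Their consequence for prediction is classical (Cleveland 1971).

**Lemma 2.1.** *If $Q$ is positive definite and (2.3) holds with $\varepsilon<1$, then*
$$\frac{Q(\hat e)}V-1=\frac{Q(\hat e-e)}V\le\frac{\varepsilon^2}{1-\varepsilon^2},\qquad\Big|\frac{\hat V}V-1\Big|\le\varepsilon .$$

*Proof.* The contrast $\nu=\hat e-e$ is carried by the data sites, so $Q(e,\nu)=\hat Q(\hat e,\nu)=0$. Hence $Q(\hat e)=V+Q(\nu)$ and $Q(\nu)=(Q-\hat Q)(\hat e,\nu)\le\varepsilon Q(\hat e)^{1/2}Q(\nu)^{1/2}$. This gives the first assertion. The second follows by minimising in (2.3). □

From now on $T=\log(1/\delta)$, and accuracy at lag $t$ means
$$|\hat\gamma(t)/\gamma(t)-1|\le\delta.\tag{2.4}$$

**Theorem 2.2.** *Let $0<a\le b<2$ and $0<p<(2-b)/4$. There are $C$ and $\delta_0>0$, depending only on $d,a,b,p$, with the following property. Let $\gamma\in\mathcal B(a,b)$, $\hat\gamma\in\mathcal B$ and $0<\delta\le\delta_0$, and let $X\subset\mathbb R^d$ be any finite set of diameter at most 1.*

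*(i) If (2.4) holds at the lags of $X$, then (2.3) holds with $\varepsilon=CT^{-p}$.*

*(ii) If (2.4) holds on $[r/8,8r]$ for every lag $r$ of $X$, then (2.3) holds with $\varepsilon=C\delta T^{b+(d+1)/2}$.*

**Remark 2.1.** The roles of $Q$ and $\hat Q$ in (2.3) can be exchanged if $\varepsilon$ is replaced by $\varepsilon/(1-\varepsilon)$. It is therefore enough that the *fitted* model satisfy the slope condition. Lemma 2.1 holds for any affine set of contrasts, so universal kriging with a constant term in the trend is covered too. Adding nuggets $\tau,\hat\tau>0$ to the two variograms replaces $\varepsilon$ by $\max(\varepsilon,|\hat\tau/\tau-1|)$.

The proof treats one scale at a time. Unless otherwise indicated, positive constants $c,C$ depend only on $d,a,b,p$. Fix $\theta$ with $2p<\theta<1-b/2$, and put $s=d/2+1-\theta$, so that $2s>d+b$. With $\mathcal F$ denoting the Fourier transform, define
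$$\|\lambda\|_{(t)}^2=t^d\int|\mathcal F\lambda(\omega)|^2(1+t^2|\omega|^2)^{-s}\,d\omega,\qquad\|\lambda\|=\|\lambda\|_{(1)}.$$
This is the Sobolev $H^{-s}$ norm when $t$ is the unit of length. Suppose that $h$ is supported in a ball of radius $Ct$ and $|\partial^kh|\le Ct^{-|k|}$ for $|k|\le N=d+3$. Duality between $H^s$ and $H^{-s}$ gives, for $t\le1$,
$$|\lambda(h)|\le C\|\lambda\|_{(t)}\le Ct^{\theta-1}\|\lambda\|.\tag{2.5}$$

Sums over $t$ or $t'$ will run over $1,\frac12,\frac14,\dots$. Fix a smooth $\varphi\ge0$, supported in $(\frac12,2)$, with $\sum_t\varphi(r/t)=1$ for $0<r\le1$. The spectral density of the integral term in $\gamma$ is
$$f(\omega)=\int(4\pi u)^{-d/2}e^{-|\omega|^2/4u}\,\Pi(du),$$
and $Q(\lambda)\ge\int|\mathcal F\lambda|^2f$ for every contrast. The first bound below is known in the theory of Lévy processes (Bogdan, Grzywny & Ryznar 2014).

**Lemma 2.3.** *Let $\gamma\in\mathcal B(a,b)$ and $t_\omega=\min(1,1/|\omega|)$. Then $f(\omega)\ge c\,t_\omega^d\gamma(t_\omega)$, and every contrast satisfies*
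$$\sum_t\gamma(t)\|\lambda\|_{(t)}^2\le CQ(\lambda).\tag{2.6}$$
*In particular $Q$ is positive definite, and $\gamma(r)\|\lambda\|_{(r)}^2\le CQ(\lambda)$ for all $0<r\le1$.*

*Proof.* Write $v=ut^2$, and let $t\le K^{-1/2}$. By (2.2), the range $v>K$ contributes at most $C\gamma(t/\sqrt K)\le CK^{-a/2}\gamma(t)$ to $\gamma(t)$. The range $v<1/K$ and the term $\beta t^2$ together contribute at most $CK^{-1}\gamma(t\sqrt K)\le CK^{b/2-1}\gamma(t)$. For a large fixed $K$, therefore, $\Pi\{1/K\le v\le K\}\ge\gamma(t)/2$. This gives $f(\omega)\ge ct^d\gamma(t)$ for $|\omega|\le1/t$. Taking $t=K^{-1/2}t_\omega$ proves the first assertion.

In $\sum_t\gamma(t)t^d(1+t^2|\omega|^2)^{-s}$, a term with $t\le t_\omega$ is at most $\gamma(t_\omega)t^d$. A term with $t>t_\omega$ is at most $\gamma(t_\omega)t_\omega^d(t/t_\omega)^{b+d-2s}$. Both series are geometric, so the sum is at most $Cf(\omega)$. Integrating against $|\mathcal F\lambda|^2$ gives (2.6). □

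Say that a smooth kernel has *size $A$ at scales $(t,t')$* if $|\partial_x^k\partial_y^lF|\le CAt^{-|k|}t'^{-|l|}$ for $|k|,|l|\le N$.

**Lemma 2.4.** *(a) If $F$ has size $A$ at scales $(t,t')$ and is supported in a product of balls of radii $Ct$ and $Ct'$, then $|F(\lambda,\mu)|\le CA\|\lambda\|_{(t)}\|\mu\|_{(t')}$. The same holds if the measures are supported in such balls and $F$ has size $A$ on the doubled balls.*

*(b) Let $F$ vanish for $|x-y|>2$. Suppose that $|F(\nu,\nu')|\le A\|\nu\|\|\nu'\|$ whenever $\nu,\nu'$ are carried by a common subset of $X$ of diameter at most 6. Then $|F(\lambda,\lambda)|\le CA\|\lambda\|^2$ for every measure $\lambda$ on $X$.*

*Proof.* (a) After rescaling, and multiplying by cutoffs in the second case, $F$ has norm at most $CA$ in $H^s\otimes H^s$.

(b) Take a smooth $\chi$ of integral one supported in the unit ball, and put $\lambda_z=\chi(\cdot-z)\lambda$. Plancherel's theorem gives $\int|\mathcal F\lambda_z|^2dz=c\,|\mathcal F\chi|^2*|\mathcal F\lambda|^2$. Since $\mathcal F\chi$ decreases rapidly, $\int\|\lambda_z\|^2dz\le C\|\lambda\|^2$. Now apply the hypothesis and the Cauchy–Schwarz inequality to
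$$F(\lambda,\lambda)=\iint_{|z-z'|\le4}F(\lambda_z,\lambda_{z'})\,dz\,dz'.\qquad\square$$

The next lemma is the main step. A set with many lags forces an analytic function that is small at those lags to be small throughout a compact range. A set with few lags consists of small clusters, and because $\theta>0$ each cluster can be replaced by one point.

**Lemma 2.5.** *Let $E\subset\mathbb R^d$ be finite, of diameter at most 6. Let $G$ be analytic and bounded by $C$ for $\operatorname{Re}z>0$, with $|G(r^2)|\le\delta$ at every lag $r$ of $E$. Put*
$$F(x,y)=\varphi(r)(1+r^2)G(r^2),\qquad r=|x-y|.$$
*For small $\delta$ and all measures $\nu,\nu'$ on $E$, we have $|F(\nu,\nu')|\le CT^{-p}\|\nu\|\|\nu'\|$.*

*Proof.* Put
$$m=\lceil T/\log^2T\rceil,\qquad L=T^{-1/2}\log^2T,\qquad\eta=T^{-2(d+2)/\theta}.$$

*Case 1: $E$ has $m$ lags $r_i\ge L$ that are mutually at least $\eta$ apart.* Put $z_i=r_i^2$ and $B(z)=\prod_i(z-z_i)/(z+z_i)$. Let $B_i$ be this product without its $i$th factor. Then $|B_i|\le1$ in the half-plane and $|B_i(z_i)|\ge(\eta/12)^m$. The interpolant $I=\sum_iG(z_i)B_i/B_i(z_i)$ therefore satisfies
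$$|I|\le m\delta(12/\eta)^m=\exp\{-T+O(T/\log T)\}.$$
By the maximum principle, $|G-I|\le C|B|$. On a fixed complex neighbourhood of $[\frac14,4]$,
$$\Big|\frac{z-z_i}{z+z_i}\Big|^2=1-\frac{4z_i\operatorname{Re}z}{|z+z_i|^2}\le1-cL^2 .$$
Thus $|B|\le\exp(-c\log^2T)$ and $|G|\le C/T$ there. By Cauchy's estimates $F$ has size $1/T$ at scales $(1,1)$, and Lemma 2.4(a) applies.

*Case 2: there are no such lags.* The lags that are at least $L$ then lie in fewer than $m$ intervals of length $2\eta$. Let $k\le d$ be the dimension of the affine hull of $E$, and let $y_0,\dots,y_k\in E$ span a simplex of largest $k$-dimensional volume. By Cramer's rule, all points of $E$ have barycentric coordinates in $[-1,1]$. For $x,x'\in E$ we can thus write $x-x'=\sum c_iy_i$ with $\sum c_i=0$ and $|c_i|\le2$. It follows that
$$2|x-x'|^2=\sum_ic_i\big(|x'-y_i|^2-|x-y_i|^2\big).$$
If, for each $i$, the distances $|x-y_i|$ and $|x'-y_i|$ lie in the same interval, then $|x-x'|\le\rho:=C\sqrt\eta$.

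Among the points of $E$ at distance at least $L$ from every $y_i$, choose a maximal subset with mutual distances exceeding $\rho$. It has at most $m^{d+1}$ members. The closed balls of radius $\rho$ about these points, and of radius $L$ about the $y_i$, cover $E$. Their doubles have bounded overlap. List them as $B(x_i,\rho_i)$, with the larger balls first. Then
$$\sum_i\rho_i^\theta\le(d+1)L^\theta+Cm^{d+1}\eta^{\theta/2}\le CT^{-p}.$$

Let $\chi_i$ be a smooth cutoff equal to one on the $i$th ball and supported in its double. The functions $\psi_i=\chi_i\prod_{j<i}(1-\chi_j)$ sum to one on $E$ and satisfy $|\partial^l\psi_i|\le C\rho_i^{-|l|}$. Assume $\|\nu\|=\|\nu'\|=1$. Let $\nu^\circ$ have mass $\nu(\psi_i)$ at $x_i$, and put $\mu=\nu-\nu^\circ$. By (2.5), the total variation of $\nu^\circ$ is at most $T^C$. Also by (2.5), for smooth $h$,
$$|\mu(h)|\le\sum_i\big|\nu\big(\psi_i(h-h(x_i))\big)\big|\le C\|h\|_{C^N}\sum_i\rho_i^\theta\le CT^{-p}\|h\|_{C^N},$$
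while $|\nu(h)|\le C\|h\|_{C^N}$. Define $\nu'^\circ$ and $\mu'$ likewise. Then
$$F(\nu,\nu')=F(\nu^\circ,\nu'^\circ)+F(\mu,\nu')+F(\nu,\mu')-F(\mu,\mu').$$
The first term is $O(\delta T^C)$, because the $x_i$ belong to $E$. The others are $O(T^{-p})$, because $F$ has size 1 at scales $(1,1)$. □

*Proof of Theorem 2.2.* Put $\Delta_t(r)=(\hat\gamma-\gamma)(tr)/\gamma(t)$. Then
$$Q(\lambda)-\hat Q(\lambda)=\sum_t\gamma(t)\sum_{x,y}\lambda_x\lambda_y\,(\varphi\Delta_t)(|x-y|/t).\tag{2.7}$$
Keep only those $t$ for which $X$ has a lag in $(t/2,2t)$, since the other terms vanish. For these $t$ we have $\hat\gamma(t)\le C\gamma(t)$. By (2.1), $G(z)=\Delta_t(\sqrt z)/(1+z)$ is then bounded by an absolute constant.

(i) We have $|G(r^2)|\le\delta$ at every lag $r$ of $X/t$. By Lemmas 2.5 and 2.4(b), the term with index $t$ in (2.7) is at most $CT^{-p}\gamma(t)\|\lambda\|_{(t)}^2$ in absolute value. Sum these bounds using (2.6).

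(ii) Now $|\Delta_t|\le16\delta$ on $[\frac14,4]$, and $\Delta_t$ is analytic and bounded in a fixed neighbourhood of this interval. Truncating its Chebyshev series at degree $CT$ makes an error of at most $\delta$ in $C^N$. Bernstein's inequality for polynomials then gives $|\Delta_t^{(k)}|\le C\delta T^k$ on $[\frac12,2]$ for $k\le N$.

For $r|\xi|\ge\frac12$, the mean of $e^{i\xi\cdot x}$ over $|x|=r$ has the standard form $\sum_\pm e^{\pm ir|\xi|}A_\pm(r|\xi|)$, with $|A_\pm^{(k)}(v)|\le C_kv^{-(d-1)/2-k}$. Estimating directly when $|\xi|\le T$, and integrating by parts in $r$ otherwise, we find that the Fourier transform of $(\varphi\Delta_t)(|x|)$ is at most
$$C\delta(1+|\xi|)^{-(d-1)/2}(1+|\xi|/T)^{-N}$$
in absolute value. The transform of the whole kernel in (2.7) is therefore bounded by
$$C\delta\sum_t\gamma(t)t^d(1+t|\omega|)^{-(d-1)/2}(1+t|\omega|/T)^{-N}\le C\delta T^{b+(d+1)/2}\,t_\omega^d\gamma(t_\omega).$$
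Here we used (2.2) and $N>b+(d+1)/2$. The lower bound for $f$ in Lemma 2.3 completes the proof. □

## 3. CONDITIONS FOR STABILITY

The slope condition describes exactly the variograms for which a result like Theorem 2.2 is possible.

**Theorem 3.1.** *For $\gamma\in\mathcal B$ and any $d\ge1$, the following are equivalent.*

*(a) $\gamma\in\mathcal B(a,b)$ for some $0<a\le b<2$.*

*(b) For each $\varepsilon>0$ there is $\delta>0$ such that (2.3) holds whenever $X$ has diameter at most 1 and $\hat\gamma\in\mathcal B$ satisfies (2.4) at the lags of $X$.*

*(c) Statement (b) holds with (2.4) required at all $t>0$.*

*Proof.* Theorem 2.2 shows that (a) implies (b), and (b) clearly implies (c). Assume (c), and let $\delta$ correspond to $\varepsilon=1$. In this proof constants may depend on $\gamma$. For $t\le1$ consider
$$\hat\gamma(r)=\gamma(r)+\delta\gamma(t)(1-e^{-r^2/t^2}).\tag{3.1}$$
This satisfies (2.4) everywhere, since $\gamma(r)\ge\gamma(t)\min(1,r^2/t^2)$.

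Take a smooth $\psi\ne0$, supported in $|x|\le\frac14$, with $\int\psi=0$ and $\int x\psi=0$. Put
$$H(v)=\iint\psi(x)\psi(y)e^{-v|x-y|^2}\,dx\,dy.$$
Then $H(1)>0$ and $H(v)\le C\min(v^2,v^{-1/2})$. Apply (2.3) to the contrasts obtained by concentrating $t^{-d}\psi(x/t)\,dx$ at the centres of small cubes. As the cubes shrink, the contributions of $\tau$ and $\beta$ vanish. In the limit, with $v=ut^2$ and any $K>1$,
$$\delta H(1)\gamma(t)\le\int H(v)\,\Pi(du)\le C\,\Pi\{1/K\le v\le K\}+CK^{-1/2}\gamma(t).$$
For a large fixed $K$ we obtain $\Pi\{1/K\le v\le K\}\ge c\gamma(t)$ for all $t\le1$. Hence
$$t\gamma'(t)\ge2\int ve^{-v}\,d\Pi\ge c\gamma(t),\qquad 2\gamma(t)-t\gamma'(t)\ge2\int(1-e^{-v}-ve^{-v})\,d\Pi\ge c\gamma(t),$$
which is (a). □

**Remark 3.1.** If the slope approaches 2, then even kriging from two sites is unstable. Exclude the degenerate case $\gamma(t)=\beta t^2$, and predict $Z(t)$ from $Z(0)$ and $Z(t/2)$ on a line. The optimal weight on the observed increment is $w=\gamma(t)/(2\gamma(t/2))-1$. The representation of $\gamma$ gives
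$$0<4\gamma(t/2)-\gamma(t)\le C\big(2\gamma(t)-t\gamma'(t)\big),$$
so $w\to1$ along lags where the slope tends to 2. The weight computed from (3.1) satisfies $\hat w\le1-c\delta$. The loss $(w-\hat w)^2/(1-w^2)$ is thus unbounded for every fixed $\delta\in(0,1)$. This applies to all Matérn models of smoothness at least one.

## 4. EFFICIENCY OF KRIGING WITH A FITTED VARIOGRAM

Theorem 2.2(i) asks for accuracy only at lags that the kriging system uses. We show that, for most sites of an almost arbitrary configuration, those lags recur often enough to be estimated.

Let $S\subset\mathbb R^d$ consist of $n$ points, with diameter at most 1 and smallest lag $q$. Put
$$M=\lceil n^{1/4}\rceil,\qquad\delta=n^{-1/\log\log n},\qquad t_j=(1+\delta)^{-j}\quad(j\ge0).$$
The procedure has three steps.

1. For each bin $(t_{j+1},t_j]$, choose a maximal family of ordered pairs of sites whose lags lie in the bin and whose first members are mutually more than $2t_j$ apart. *Retain* the bin if the family has at least $M$ pairs. In that case let $g_j$ be the mean of $\frac12(Z(y)-Z(y'))^2$ over $M$ or more of these pairs. These choices depend only on $S$.

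2. Choose any $\tilde\gamma\in\mathcal B$ with $|g_j/\tilde\gamma(t_j)-1|\le4\delta$ for all retained bins. If there is none, take $\tilde\gamma(t)=t$. The choice may depend measurably on all the data. Put $\hat\gamma=\tilde\gamma+\delta\tilde\gamma(q)1_{\{t>0\}}$.

3. For $x\in S$, let $Y_x$ consist of the $M$ nearest other sites. Let $\hat{\mathcal Z}_x$ be the kriging predictor of $Z(x)$ from $Y_x$, computed with $\hat\gamma$.

Let $\mathcal Z_x$ be the kriging predictor from *all* of $S\setminus\{x\}$ under the true variogram, and let $V_x$ be its mean squared error. Let $r_x$ and $R_x$ be the smallest and largest distances from $x$ to $Y_x$. Call $x$ *regular* if $R_x\ge n^{1/(8d)}r_x$ and every lag of $Y_x\cup\{x\}$ lies in a retained bin. Regularity can be checked from $S$ alone.

**Theorem 4.1.** *Let $Z$ be Gaussian with variogram $\gamma\in\mathcal B(a,b)$, and let $0<p<(2-b)/4$. There are $\kappa>0$, $C$ and $n_0$, depending only on $d,a,b,p$, such that the following holds if $n\ge n_0$ and $q\ge\exp(-n^\kappa)$. All but $Cn^{9/10}$ sites are regular, and for every choice of fit in step 2,*
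$$\frac1n\sum_{x\ \mathrm{regular}}\frac{E(\hat{\mathcal Z}_x-\mathcal Z_x)^2}{V_x}\le C(\log n)^{-2p}.\tag{4.1}$$

The expectation includes the dependence of the weights on the data. The error $\mathcal Z_x-Z(x)$ is independent of the contrasts on $S\setminus\{x\}$. So if $\hat\gamma$ depends only on those contrasts, the summand in (4.1) equals
$$E(\hat{\mathcal Z}_x-Z(x))^2/V_x-1.$$
This holds at all but $Cn^{9/10}$ sites when $M$ pairs per bin are used and the fit is a function of the $g_j$.

We need two lemmas, in which $\gamma\in\mathcal B(a,b)$.

**Lemma 4.2.** *Let the contrasts $\lambda,\mu$ be supported in balls of radius $R$ whose centres are at distance $D$, where $8R\le D\le1$. Then $|Q(\lambda,\mu)|\le C(R/D)^{2-b}Q(\lambda)^{1/2}Q(\mu)^{1/2}$.*

*Proof.* Let $x_c,y_c$ be the centres. In computing $Q(\lambda,\mu)$ we may replace $\gamma(|x-y|)$ by
$$\gamma(|x-y|)-\gamma(|x_c-y|)-\gamma(|x-y_c|)+\gamma(D).$$
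By (2.1), this has size $\gamma(D)(R/D)^2$ at scales $(R,R)$ on the doubled balls. Apply Lemma 2.4(a), Lemma 2.3 and (2.2). □

The second lemma is a screening bound valid for every configuration; see Stein (2011) for the screening effect in general. Its proof uses the IMS localisation identity of spectral theory (Cycon et al. 1987).

**Lemma 4.3.** *Let the data sites and $x_0$ form a set of diameter at most 1. Let $r$ be the distance from $x_0$ to the nearest data site, and let $R\ge6r$. If a set $Y$ of data sites contains all those at distance less than $R$ from $x_0$, then the kriging variance $V^Y$ based on $Y$ satisfies*
$$V^Y\le\big(1+C/\log^2(R/r)\big)V.$$

*Proof.* Put the nearest site at the origin, and let $\Gamma(x,y)=\gamma(|x|)+\gamma(|y|)-\gamma(|x-y|)$. This is the covariance kernel of $Z(x)-Z(0)$. Let $H=\log(R/2r)$ and $\vartheta(x)=\vartheta_0(H^{-1}\log(|x|/r))$, where $\vartheta_0$ is smooth, equals $0$ on $(-\infty,0]$ and equals $\pi/2$ on $[1,\infty)$.

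After adjustment of its mass at the origin, $e\cos\vartheta$ is the error of an unbiased predictor based on $Y$. Therefore
$$V^Y\le\Gamma(e\cos\vartheta,e\cos\vartheta)+\Gamma(e\sin\vartheta,e\sin\vartheta)=V-(\Gamma w)(e,e),$$
where $w(x,y)=2\sin^2\frac12(\vartheta(x)-\vartheta(y))$. Since $\Gamma$ vanishes when either argument is zero, we may replace $w$ by the sum of the kernels
$$w_{tt'}=\varphi(|x|/t)\,\varphi(|y|/t')\,w.$$
Each has size $H^{-2}(1+|\log(t/t')|)^2$ at scales $(t,t')$.

If $t\le t'/8$, then by (2.1) and (2.2) the size of $\Gamma$ on the support of $w_{tt'}$ is
$$\gamma(t)+\gamma(t')t/t'\le C(t/t')^c\big(\gamma(t)\gamma(t')\big)^{1/2}.$$
By Lemma 2.4(a), the Cauchy–Schwarz inequality and (2.6), these terms and their transposes contribute $O(H^{-2}V)$. The same argument handles the part $\gamma(|x|)+\gamma(|y|)$ of $\Gamma$ when $\frac14\le t/t'\le4$.

There remains $\gamma(|x-y|)W(x,y)$, where $W=\sum_{1/4\le t/t'\le4}w_{tt'}$. Split this kernel using $\varphi(|x-y|/t)$. On the support of the piece with index $t$, both $|x|$ and $|y|$ exceed $ct$. That piece thus has size $H^{-2}\gamma(t)$ at scales $(t,t)$, and it vanishes for $|x-y|>2t$. By both parts of Lemma 2.4 it contributes at most $CH^{-2}\gamma(t)\|e\|_{(t)}^2$. Summing with (2.6) finishes the proof. □

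*Proof of Theorem 4.1.* Put $J=n^\kappa$ and $K=n^{1/(8d)}$. The lags of $S$ occupy at most $CJ$ dyadic intervals and at most $CJ/\delta$ bins. The exponents $c$ below do not depend on $\kappa$, and we choose $\kappa\le1/40$ small in comparison with them.

*Counting the irregular sites.* For any point $y$ and any $A\ge1$,
$$\#\{x\in S:|x-y|\le AR_x\}\le CA^dMJ.\tag{4.2}$$
Indeed, the sites counted that have $\rho<R_x\le2\rho$ lie in a ball covered by $CA^d$ sets of diameter $\rho$. Any of these sets that contains such a site contains at most $M$ sites. Summing over dyadic $\rho$ gives (4.2). The same argument applies with $r_x$ and 1 in place of $R_x$ and $M$.

A site with $R_x<Kr_x$ has $M$ other sites within distance $Kr_x$. Counting pairs shows that there are at most $CnK^dJ/M\le Cn^{9/10}$ such sites.

Next suppose that $Y_x\cup\{x\}$ has a lag in a bin $j$ that is not retained. Then $t_j\le4R_x$. By maximality of the family in that bin, $x$ is within $9R_x$ of one of its fewer than $M$ first members. By (4.2), the number of such sites, over all bins, is at most $CM^2J^2/\delta\le Cn^{9/10}$.

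*Accuracy of the fit.* Suppose that $g_j$ uses $k\ge M$ pairs. The $i$th nearest first member to a given one is at distance at least $ci^{1/d}t_j$. Divide the $k$ increments by $(2k\gamma(t_j))^{1/2}$. Their covariance matrix then has trace at most 1. By Lemma 4.2 its absolute row sums, and hence its norm, are at most $Ck^{-c}$.

If a centred Gaussian vector has covariance of trace at most 1 and norm at most $\sigma$, its squared length differs from its mean by more than $\delta\le1$ with probability at most $2\exp(-c\delta^2/\sigma)$ (Laurent & Massart 2000, Lemma 1). Also $1-2\delta\le Eg_j/\gamma(t_j)\le1$. Since $\delta=n^{-o(1)}$, the event
$$\mathcal E=\{|g_j/\gamma(t_j)-1|\le3\delta\text{ for all retained bins}\}$$
has probability at least $1-\exp(-n^c)$.

Let $\Lambda$ be the set of lags of $S$ that lie in retained bins. On $\mathcal E$ the true variogram is an allowed choice in step 2, so the fallback is not used. Every member of $\mathcal B$ varies by a factor of at most $(1+\delta)^2$ within a bin. Thus on $\mathcal E$ the fit $\hat\gamma$ belongs to the nonrandom class
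$$\mathcal G=\{\gamma_1\in\mathcal B:\ |\gamma_1/\gamma-1|\le C\delta\text{ on }\Lambda\}.$$
Apply Theorem 2.2(i) with a slightly larger $p$. For every $\gamma_1\in\mathcal G$ and every regular $x$, it gives (2.3) on $Y_x\cup\{x\}$ with $\varepsilon=C(\log n)^{-p}$.

*Dependence of the weights on the data.* Let $e_x(\gamma_1)$ be the error contrast of kriging from $Y_x$ under $\gamma_1$. For regular $x$ put
$$\xi_x(\gamma_1)=V_x^{-1/2}Z\big(e_x(\gamma_1)-e_x(\gamma)\big),\qquad U(\gamma_1)=\frac1n\sum_{x\ \mathrm{regular}}\xi_x(\gamma_1)^2 .$$
By Lemma 4.3, restricting the true predictor to $Y_x$ changes it by at most $CV_x/\log^2n$ in mean square. It therefore suffices to prove $EU(\hat\gamma)\le C\varepsilon^2$.

Fix $\gamma_1\in\mathcal G$. Lemma 2.1 gives $E\xi_x(\gamma_1)^2\le C\varepsilon^2$. By (4.2), at most $CnK^dMJ$ pairs of sites satisfy $|x-x'|\le K\max(R_x,R_{x'})$. For all other pairs, Lemma 4.2 bounds the covariance of $\xi_x$ and $\xi_{x'}$ by $CK^{b-2}$. The covariance matrix of $(n^{-1/2}\xi_x)$ thus has trace at most $C\varepsilon^2$ and Frobenius norm at most $\sigma=Cn^{-c}$. Diagonalising it gives
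$$E\exp\{U(\gamma_1)/4\sigma\}\le\exp(C\varepsilon^2/\sigma).$$
By Jensen's inequality, every finite $\mathcal N\subset\mathcal G$ satisfies
$$E\max_{\mathcal N}U\le C\varepsilon^2+Cn^{-c}\log\#\mathcal N.\tag{4.3}$$

Let $\mathcal N$ be a $\zeta$-net of $\mathcal G$ for the distance $\max_\Lambda|\gamma_1-\gamma_2|/\gamma$, where $\zeta=q^2n^{-4}$. On each dyadic interval $[t/2,t]$ that meets $\Lambda$, (2.1) shows that $\gamma_1/\gamma(t)$ is determined to within $c\zeta$ by $C\log(1/\zeta)$ bounded Chebyshev coefficients. We may therefore take
$$\log\#\mathcal N\le CJ\log^2(1/\zeta)\le Cn^{3\kappa}$$
for large $n$. The right side of (4.3) is then at most $C\varepsilon^2$.

Testing a contrast $\lambda$ on $S$ against a bump of radius $q/2$, and using (2.5) and Lemma 2.3, gives
$$\max_y\lambda_y^2\le CQ(\lambda)/\gamma(q)\le Cq^{-2}Q(\lambda)/\gamma(1).\tag{4.4}$$
Hence the quadratic forms of two $\zeta$-close members $\gamma_1,\gamma_2$ of $\mathcal G$ differ by at most $Q/n$ on $Y_x\cup\{x\}$. Lemma 2.1 then gives $Q(e_x(\gamma_1)-e_x(\gamma_2))\le CV_x/n^2$. The supremum of $Z(\nu)^2$ over contrasts on $Y_x$ with $Q(\nu)\le1$ is a $\chi^2_{M-1}$ variable. It follows that
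$$E\sup_{\mathcal G}U\le2E\max_{\mathcal N}U+C/n\le C\varepsilon^2 .$$
This bounds the contribution of $\mathcal E$ to $EU(\hat\gamma)$.

*The complement of $\mathcal E$.* For every outcome, the nugget added in step 2 ensures that
$$\delta\tilde\gamma(q)\sum_ye_x(\hat\gamma)_y^2\le\hat Q(e_x(\hat\gamma))\le2\hat\gamma(r_x)\le4q^{-2}\tilde\gamma(q).$$
By (4.4) we also have $V_x\ge cq^2\gamma(1)$. Thus $EU(\hat\gamma)^2\le(n/q\delta)^C\le\exp(Cn^\kappa)$. The Cauchy–Schwarz inequality bounds the contribution of the complement of $\mathcal E$ by $\exp(Cn^\kappa-n^c/2)$, which is negligible. □

## 5. EXAMPLES

The first example shows that both variograms must be restricted. The other two concern the rates in Theorem 2.2. They use $\gamma(t)=t^\alpha$ with $0<\alpha<2$, for which $\Pi(du)=cu^{-1-\alpha/2}du$ and $f(\omega)=c|\omega|^{-d-\alpha}$. Each example can be rescaled to have diameter at most 1.

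**Example 5.1. General permissible variograms.** On the line, delete from the spectral density of $|t|$ the intervals of half-length $\eta$ about the odd multiples of $\pi$. This lowers the variogram by at most
$$C\eta\sum_{k\ge1}\min(t^2,k^{-2})\le C\eta|t|.$$
Let the modified variogram be the true one, and predict $Z(0)$ from $Z(\pm1),\dots,Z(\pm n)$. For a suitable $c_n=O(\sqrt n)$, the function $-c_n\sin^{2n}(\omega/2)$ is the transform of an error contrast. Its variance tends to zero exponentially fast. Kriging with $|t|$ always gives $(Z(-1)+Z(1))/2$, whose error variance is a positive constant. The loss is thus unbounded in $n$, however small $\eta$ is. A bound that covers all permissible perturbations must deteriorate with $n$.

**Example 5.2. Accuracy at the lags only.** Let $\alpha+d>3$, so that $d\ge2$. We show that the supremum of the loss under the hypothesis of Theorem 2.2(i) is $T^{-(2-\alpha)/2+o(1)}$. The upper bound follows from that theorem and Lemma 2.1.

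For the lower bound, fix $0<\rho<1$ and put
$$h(z)=(z-1)(1+z)^{-4}\exp(-z^{-\rho}).$$
This function is analytic and $O((1+|z|)^{-3})$ in the right half-plane. On the imaginary axis it is smooth, with integrable derivatives. It is therefore the Laplace transform of a bounded, rapidly decreasing function whose integral is $h(0)=0$. Hence $\hat\gamma=\gamma+\Delta$, with $\Delta(t)=c_0h(t^2)$, lies in $\mathcal B$ for small $c_0>0$.

We have $\Delta(1)=0$ and $\Delta'(1)\ne0$. With $L=cT^{-1/(2\rho)}$ we also have $|\Delta|\le\delta^2\gamma$ on $(0,24L]$.

Let $\sigma$ be the uniform distribution on a cap of diameter $L$ in the unit sphere. Let $\sigma'$ be its image under dilation by $1+\delta$, and put $\mu=(\sigma'-\sigma)/\delta$. For unit vectors, $|x-(1+\delta)y|^2=(1+\delta)|x-y|^2+\delta^2$. Using $1+(1+\delta)^\alpha\ge2(1+\delta)^{\alpha/2}$ and the concavity of $v^{\alpha/2}$, we obtain
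$$Q(\mu)=\delta^{-2}\iint\Big[2|x-(1+\delta)y|^\alpha-\big(1+(1+\delta)^\alpha\big)|x-y|^\alpha\Big]d\sigma\,d\sigma\le\alpha\iint|x-y|^{\alpha-2}d\sigma\,d\sigma .$$
The last integral is at most $CL^{\alpha-2}$, because $2-\alpha<d-1$. The first integrand is continuous, so we may replace $\sigma$ by a finitely supported distribution on the cap and still have $Q(\mu)\le CL^{\alpha-2}$.

Take the support of $\mu$ as the data sites, and let $x_0=0$. Every lag is at most $3L$, or equals $1$ or $1+\delta$. Thus (2.4) holds at all the lags.

Write $[x]$ for a unit mass at $x$, and write $\hat e=[x_1]-[0]+\nu$, where $x_1$ is a data site and $\nu$ is a contrast on the data sites. Theorem 2.2(i) and Lemma 2.1 give $Q(\nu)\le C$. Since $Q(e,\mu)=\hat Q(\hat e,\mu)=0$,
$$Q(\hat e-e,\mu)=-\Delta([0],\mu)+\Delta([x_1],\mu)+\Delta(\nu,\mu),$$
where $\Delta$ denotes the kernel $\Delta(|x-y|)$. As $\delta\to0$, the first term tends to $-\Delta'(1)$ and the second is $O(\delta)$. The third is $O(\delta^2T^C)$, by Theorem 2.2(ii) applied to the data sites. Hence
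$$Q(\hat e-e)\ge c/Q(\mu)\ge cT^{-(2-\alpha)/(2\rho)}.$$
Since $V\le2$ and $\rho$ may be arbitrarily close to 1, the claim follows.

**Example 5.3. Accuracy at all lags.** For every $\alpha$ and $d$, the order $\delta T^{\alpha+(d+1)/2}$ of $\varepsilon$ in Theorem 2.2(ii) is attained.

Let $W$ be large, let $\zeta$ be a small constant, and put $w=e^{-t^2}$. Jackson's theorem gives a polynomial $P$ of degree $O(W)$ such that $h(t)=w(1-w)P(w)$ satisfies
$$\big|h(t)-\varphi(t)\cos\big(Wt-(d-1)\pi/4\big)\big|\le\zeta w(1-w).$$
Then $|h(t)|\le Ct^\alpha$. Since $P$ is bounded on $[0,1]$, we can write $h(t)=\sum_{1\le k\le CW}c_k(1-e^{-kt^2})$ with $\sum|c_k|\le e^{CW}$.

The spherical mean of a plane wave at argument $v$ is bounded by $Cv^{-(d-1)/2}$, and its leading term is $cv^{-(d-1)/2}\cos(v-(d-1)\pi/4)$. So the Fourier transform of $h(|x|)$ is at least $cW^{-(d-1)/2}$ for $W-1/W\le|\omega|\le W$.

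Let $\bar h(t)$ be the average of $h(\rho t)$ over $1\le\rho\le1+W^{-2}$. It has a signed mixing density that is supported in $[1,CW]$ and bounded by $e^{CW}$. Take $W=cT$ with $c$ small. Then $\hat\gamma=\gamma+c\delta\bar h$ lies in $\mathcal B$ and satisfies (2.4) everywhere. At $|\omega|=W$, the two spectral densities differ by a relative amount of at least $c\delta W^{\alpha+(d+1)/2}$.

Choose a real Schwartz function whose transform is supported near $\pm\omega$, and approximate it by finitely supported contrasts. For these contrasts, $|\hat Q/Q-1|$ is eventually at least half that amount.

## 6. ESTIMATION OF THE KRIGING VARIANCE

The procedure of Section 4 reports $\hat V_x=\hat Q(e_x(\hat\gamma))$ as its prediction variance. For this quantity no averaging over sites is needed.

**Corollary 6.1.** *Under the conditions of Theorem 4.1, with probability at least $1-\exp(-n^c)$,*
$$\max_{x\ \mathrm{regular}}|\hat V_x/V_x-1|\le C(\log n)^{-p}.$$

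*Proof.* On the event $\mathcal E$, inequality (2.3) holds on $Y_x\cup\{x\}$ for every regular $x$, with $\varepsilon=C(\log n)^{-p}$. Lemma 2.1 compares $\hat V_x$ with the true kriging variance based on $Y_x$, and Lemma 4.3 compares the latter with $V_x$. □

## REFERENCES

Bogdan, K., Grzywny, T. & Ryznar, M. (2014), 'Density and tails of unimodal convolution semigroups', *J. Funct. Anal.* **266**, 3543–3571.

Castruccio, S. (2026), 'Efficient estimation for Gaussian fields under infill asymptotics: a unified theory', arXiv:2612.19977.

Choi, I., Li, B. & Wang, X. (2013), 'Nonparametric estimation of spatial and space-time covariance function', *J. Agric. Biol. Environ. Stat.* **18**, 611–630.

Cleveland, W. S. (1971), 'Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series', *Ann. Math. Statist.* **42**, 616–624.

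Cycon, H. L., Froese, R. G., Kirsch, W. & Simon, B. (1987), *Schrödinger Operators*, Springer, Berlin.

Diamond, P. & Armstrong, M. (1984), 'Robustness of variograms and conditioning of kriging matrices', *Math. Geol.* **16**, 809–822.

Kirchner, K. & Bolin, D. (2022), 'Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces', *Ann. Statist.* **50**, 1038–1065.

Lahiri, S. N. (1996), 'On inconsistency of estimators based on spatial data under infill asymptotics', *Sankhyā A* **58**, 403–417.

Laurent, B. & Massart, P. (2000), 'Adaptive estimation of a quadratic functional by model selection', *Ann. Statist.* **28**, 1302–1338.

Matheron, G. (1989), *Estimating and Choosing*, Springer, Berlin.

Putter, H. & Young, G. A. (2001), 'On the effect of covariance function estimation on the accuracy of kriging predictors', *Bernoulli* **7**, 421–438.

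Schoenberg, I. J. (1938), 'Metric spaces and completely monotone functions', *Ann. of Math.* **39**, 811–841.

Siriwardana, M., Song, H., Bao, L. & Berg, S. (2026), 'Mixture-based nonparametric estimation of spatial covariance functions with applications to HIV key population size estimation across Sub-Saharan Africa', arXiv:2609.10646.

Stein, M. L. (1988), 'Asymptotically efficient prediction of a random field with a misspecified covariance function', *Ann. Statist.* **16**, 55–63.

Stein, M. L. (1999), *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, New York.

Stein, M. L. (2011), 'When does the screening effect hold?', *Ann. Statist.* **39**, 2795–2819.

Stein, M. L. & Handcock, M. S. (1989), 'Some asymptotic properties of kriging when the covariance function is misspecified', *Math. Geol.* **21**, 171–190.

Wang, W., Tuo, R. & Wu, C. F. J. (2020), 'On prediction properties of kriging: uniform error bounds and robustness', *J. Amer. Statist. Assoc.* **115**, 920–930.

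Yakowitz, S. J. & Szidarovszky, F. (1985), 'A comparison of kriging with nonparametric regression methods', *J. Multivar. Anal.* **16**, 21–53.
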